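\documentclass[12pt,a4paper]{article}
\usepackage{amssymb,amsmath,geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\qed}{\hfill$\blacksquare$\medskip}

\begin{document}

\title{When global identification restores the root-$T$ rate in moment condition models with a singular Jacobian}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent JEL classification: C12, C13, C14.\medskip

\noindent Keywords: efficiency bound, exact identification, Generalized Method of Moments (GMM), global identification, local minimax rate, rank deficiency, second-order identification, topological degree.

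\begin{abstract}
GMM estimators converge slowly when the expected Jacobian is rank deficient. Kruiniger (2023) studied how their limiting behaviour differs between exactly identified and overidentified models. We show that the two cases can differ in the best rate that any estimator can attain.

We consider i.i.d.\ data, smooth moment functions, and the model in which the moment equations have a unique solution. We assume that the parameter is identified at a common order $s$ in all $r$ deficient directions, and that the moment functions and certain of their derivatives have a nonsingular covariance matrix. Under overidentification the local minimax rate is $T^{-1/(2s)}$. Under exact identification, uniqueness of the solution can force the singularity to persist at all nearby distributions in the model. The semiparametric efficiency bound is then finite. A root-$T$ estimator that uses no knowledge of $r$ or $s$ attains it, and Wald inference is valid uniformly over the nearby globally identified distributions.

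For $r\in\{1,2\}$, locally uniform root-$T$ estimation is possible if and only if the model is exactly identified and either $(r,s)=(1,2)$, or $r=2$ and the leading term of the moment function has topological degree $\pm s$. Under exact identification it is also possible for a nonempty open set of leading terms for every even $r$ and every $s$. For $r=1$ we obtain the local minimax rate at every order.
\end{abstract}

\section{Introduction}

The asymptotic theory of GMM rests on two identification conditions. The moment equations must have a unique solution, and their expected Jacobian must have full column rank there. The first condition is used to prove consistency. The second is used to obtain the root-$T$ rate, asymptotic normality and the efficiency bound of Chamberlain (1987).

When the rank condition fails but the parameter is identified at second order, the usual estimators converge at rate $T^{-1/4}$. This was shown by Sargan (1983) for IV estimators, by Rotnitzky et al.\ (2000) for MLEs, and by Dovonon and Renault (2013) and Dovonon and Hall (2018), henceforth DH, for GMM. For a rank deficiency of one, Dovonon and Atchad\'e (2020) derived efficiency bounds for a transformation of the parameter that squares the error in the deficient direction, and found optimally weighted GMM to be efficient in that sense. Kruiniger (2023) showed that DH's theory for the sign of the estimation error does not cover exactly identified models, and studied that case and the choice of weight matrix. In an exactly identified panel data example he observed that the sample moment equation has two consistent roots, whose errors have opposite signs.

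Lee and Liao (2018) and Sentana (2019) recovered the root-$T$ rate by using the rank deficiency as a source of extra moment conditions. This requires prior knowledge that the Jacobian is singular. As Kruiniger points out, the resulting inference is invalid at first-order identified distributions, so it cannot be expected to be uniformly valid.

This paper asks when the slow rate is unavoidable if one knows only that the parameter is globally identified. Our starting point is that Kruiniger's two roots also occur in the population. A small perturbation of a double root produces two roots, no root, or another double root, and global identification excludes the first two outcomes. Global identification can therefore \emph{imply} the extra moment conditions.

We develop this observation for a rank deficiency $r$ and identification at order $s$, assuming i.i.d.\ data, smooth moment functions and a nonsingular covariance matrix (Assumptions 1 and 2). There are three main findings.

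First, suppose that the model is exactly identified and that the leading term of the moment function has a property that we call rigidity. Then the efficiency bound is finite although the Jacobian is singular. It is attained by an estimator that does not use $r$ or $s$, and standard inference is valid uniformly over the nearby globally identified distributions (Theorem 1).

Second, rigidity always holds when $(r,s)=(1,2)$, which is the configuration of DH and Kruiniger. It holds for $r=2$ when the leading term has topological degree $\pm s$. For every even $r$ and every $s$, it holds for almost every leading term of the largest possible degree (Theorem 2).

Third, we obtain lower bounds for all estimators (Theorem 3). Under overidentification the local minimax rate is $T^{-1/(2s)}$. Under exact identification with $r\leq2$, the cases just listed are the only ones in which locally uniform root-$T$ estimation is possible. For $r\geq3$ we give necessary conditions and sufficient conditions, which do not coincide.

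Several of our tools are borrowed. The estimator uses the Jacobian extensions of Boardman (1967), known in numerical analysis as deflation (Leykin et al., 2006; Hauenstein and Wampler, 2013), together with moment selection in the spirit of Andrews (1999). The lower bounds use the modulus of continuity of Donoho and Liu (1991). Degree theory has long been used to study uniqueness of equilibrium (Dierker, 1972). The proof for even $r$ builds on Eisenbud and Levine (1977), Khovanskii (1979) and Stanley (1980).

Section 2 describes the model and Section 3 defines higher-order identification and rigidity. Section 4 presents and discusses the results. Section 5 concludes, and the proofs are collected in the appendix.

\section{The model and first-order identification}

We observe i.i.d.\ copies $X_1,\ldots,X_T$ of $X\sim P$. The parameter $\phi$ lies in a compact set $\Phi\subset\R^p$, and the moment function $g(x,\phi)$ takes values in $\R^q$, $q\geq p$. We speak of exact identification if $q=p$ and of overidentification if $q>p$. Let
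\[
m_P(\phi)=E_P[g(X,\phi)],\qquad \widehat m(\phi)=T^{-1}\sum_{t=1}^Tg(X_t,\phi),
\]
and let $\nabla F$ denote the Jacobian matrix of a map $F$.

\begin{assumption}
(i) $g$ is measurable in $x$ and infinitely differentiable in $\phi$ on a bounded open set containing $\Phi$. (ii) $P$ belongs to
\[
\cP=\{P:E_P[\bar g_k(X)^4]\leq C_k\text{ for all }k\geq0\},
\]
where the $C_k$ are finite constants and $\bar g_k(x)$ is the supremum of $|\partial^\alpha g(x,\phi)|$ over that open set and over $|\alpha|\leq k$.
\end{assumption}

We equip $\cP$ with the Hellinger distance, $d_H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. The \emph{globally identified model} is
\[
\cM=\{P\in\cP:\ m_P\text{ has exactly one zero }\phi(P)\text{ in }\Phi,\text{ and }\phi(P)\text{ is interior}\}.
\]
Fix $P_0\in\cM$ and write $\phi_0=\phi(P_0)$ and $m_0=m_{P_0}$. A limit statement holds \emph{uniformly} over a set of distributions if it holds along every sequence $P_T$ in that set.

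If $M=\nabla m_0(\phi_0)$ has rank $p$ and $V_m=\mathrm{Var}_{P_0}[g(X,\phi_0)]$ is nonsingular, then two-step GMM attains the efficiency bound $(M'V_m^{-1}M)^{-1}$. To measure the difficulty of estimation without the rank condition, we define
\[
\cM_T=\{P\in\cM:d_H(P,P_0)\leq T^{-1/2}\},\qquad \rho_T=\sup_{P\in\cM_T}|\phi(P)-\phi_0|.
\]
We will see that, under Assumption 2 below, $\rho_T$ is the minimax rate over $\cM_T$. We call it the \emph{local minimax rate} at $P_0$.

\section{Higher-order local identification}

Let $r=p-\mathrm{Rank}(M)\geq1$. After an affine transformation of the parameter and a linear transformation of the moments, we can write $\phi=(a,b)\in\R^{p-r}\times\R^r$ and $g=(g^1,g^2)\in\R^{p-r}\times\R^{q-p+r}$ with
\[
\phi_0=0,\qquad M=\begin{pmatrix}I_{p-r}&0\\0&0\end{pmatrix}.
\]
We state the results in these coordinates, but the estimator does not require them.

For $P$ near $P_0$ and $b$ in a small fixed ball, the equation $m_P^1(a,b)=0$ has a unique solution $a_P(b)$ near zero. Concentrating out $a$ gives
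\[
f_P(b)=m_P^2(a_P(b),b).
\]
For $P$ near $P_0$, the zeros of $m_P$ correspond one-to-one to those of $f_P$. The function $f_0=f_{P_0}$ satisfies $f_0(0)=0$ and $\nabla f_0(0)=0$.

\begin{definition}
The parameter is identified at order $s\geq2$ at $P_0$ if
\[
f_0(b)=Q(b)+O(|b|^{s+1}),
\]
where $Q$ is a vector of homogeneous polynomials of degree $s$ with $Q(b)\neq0$ for all $b\neq0$. We call $Q$ the leading form.
\end{definition}

For $s=2$ this is Dovonon and Renault's notion of second-order identification, as used by DH and Kruiniger. For $r=1$ it covers every case in which some derivative of $f_0$ at zero is nonzero.

When $q=p$, $Q$ maps $\R^r$ to itself. For a continuous map $F$ with no zero on the boundary of a bounded open set $O\subset\R^r$, let $\deg(F,O)$ be its Brouwer degree at zero. The degree counts the zeros in $O$ with signs and is unchanged by small uniform perturbations. If it is nonzero, $F$ has a zero in $O$. The \emph{index} of an isolated zero is the degree on a small ball around it, and $\deg Q$ denotes the index of $Q$ at the origin.

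\begin{definition}
Let $q=p$. The leading form $Q$ is rigid if, for every nonzero polynomial map $A:\R^r\to\R^r$ of degree less than $s$ with $A(0)=0$, there is a bounded open set $O$ with $0\notin\overline O$ such that $\deg(Q+A,O)$ is defined and nonzero.
\end{definition}

In words, adding lower-order terms that keep the origin as a solution always creates another solution, and small perturbations cannot remove it.\medskip

\noindent\textbf{Example.} Let $p=q=1$ and $g(x,\phi)=x_0+x_1\phi+x_2\phi^2$, and let $\mu_0,\mu_1,\mu_2$ be the means of the coefficients. Suppose that $\mu_2\neq0$ and that $\phi_0$ is a double root under $P_0$. A nearby $P$ belongs to $\cM$ only if $\mu_1^2=4\mu_0\mu_2$, and then $\phi(P)=-\mu_1/(2\mu_2)$. The sample analogue of this ratio is the midpoint of the two real or complex roots of $\widehat m$. It converges at rate $T^{-1/2}$ uniformly over a neighbourhood of $P_0$ in $\cM$.

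\section{Optimal rates and efficient estimation}

\subsection{The estimator}

For a smooth vector function $F$ of $\phi$ and $0\leq k<p$, let $\Delta_kF$ stack $F$ and all $(k+1)\times(k+1)$ minors of $\nabla F$. Thus $\Delta_kF(\phi)=0$ means that $F(\phi)=0$ and that $\nabla F(\phi)$ has rank at most $k$. Let $\tau_T=T^{-1/3}$.

\emph{Selection.} Start with $\widehat F=\widehat m$. If $\min_\Phi|\Delta_k\widehat F|\leq\tau_T$ for some $k<p$, replace $\widehat F$ by $\Delta_k\widehat F$ for the smallest such $k$. Repeat until there is no such $k$, or until $T$ replacements have been made. After $d$ replacements we have $\widehat F(\phi)=\Psi(J\widehat m(\phi))$, where $J$ collects all derivatives of order at most $d$ and $\Psi$ is a known polynomial map.

\emph{Weighting.} Let $\widetilde\phi$ minimize $|\widehat F|$ over $\Phi$. Let $\widehat\Omega$ be the sample covariance matrix of the vectors $\nabla\Psi(J\widehat m(\widetilde\phi))\,Jg(X_t,\widetilde\phi)$. Obtain $\widehat W$ from $\widehat\Omega$ by inverting the eigenvalues that exceed $\tau_T$ and replacing the others by one.

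\emph{Estimation.} Let $\widehat\phi$ minimize $\widehat F'\widehat W\widehat F$ over $\Phi$, and let $\widehat S$ be $T$ times the minimum. With $\widehat\Gamma=\nabla\widehat F(\widehat\phi)$, put
\[
\widehat V=(\widehat\Gamma'\widehat W\widehat\Gamma)^{-1}\widehat\Gamma'\widehat W\widehat\Omega\widehat W\widehat\Gamma(\widehat\Gamma'\widehat W\widehat\Gamma)^{-1}.
\]
Ties between minimizers may be broken by any measurable rule.

\begin{proposition}
Let Assumption 1 hold and $P_0\in\cM$. Suppose that $|m_0(\phi)|\geq c|\phi-\phi_0|^n$ near $\phi_0$ for some $c>0$ and some integer $n$. Then:

(a) under $P_0$, $\sqrt T(\widehat\phi-\phi_0)$ has a centred, possibly singular, normal limit, whose variance is consistently estimated by $\widehat V$;

(b) $\widehat\phi-\phi(P)=O_p(\rho_T+T^{-1/2})$ uniformly over $\cM_T$;

(c) every estimator $\check\phi$ satisfies $\sup_{P\in\cM_T}\Pr_P(|\check\phi-\phi(P)|\geq\rho_T/3)\geq1/16$.
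\end{proposition}

The growth condition holds with $n=s$ under Definition 1. By \L ojasiewicz's inequality it also holds whenever $m_0$ is real analytic. Part (a) is only a pointwise statement, and pointwise root-$T$ rates can coexist with slow minimax rates, as in finite mixtures (Heinrich and Kahn, 2018). Our main results concern when the rate is also uniform.

\subsection{Main results}

For $P$ near $P_0$ define
\begin{align*}
\zeta_P(a,b)&=\big(m_P^1(a,b),\ (\partial^\alpha f_P(b))_{|\alpha|<s}\big),\\
\gamma_P(x,b)&=\big[g^2(x,\cdot)-\nabla_am_P^2(\nabla_am_P^1)^{-1}g^1(x,\cdot)\big](a_P(b),b).
\end{align*}
If also $P\in\cM$, let $b_P$ be the $b$-component of $\phi(P)$ and put
\[
z_P=\big(g^1(X,\phi(P)),\ (\partial_b^\alpha\gamma_P(X,b_P))_{|\alpha|<s}\big),\quad
\Sigma_P=\mathrm{Var}_P[z_P],\quad \Gamma_P=\nabla\zeta_P(\phi(P)).
\]
Since $E_P[\gamma_P(X,b)]=f_P(b)$, the vector $z_P$ has mean $\zeta_P(\phi(P))$.

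\begin{assumption}
(i) $P_0\in\cM$ and $E_{P_0}[\bar g_k(X)^4]\leq C_k/2$ for all $k$. (ii) The parameter is identified at order $s$ at $P_0$, with rank deficiency $r$ and leading form $Q$. (iii) $\Sigma_{P_0}$ is nonsingular.
\end{assumption}

Part (i) says that the moment bounds do not bind at $P_0$. Part (iii) holds if $g(X,\phi_0)$ and its distinct derivatives of order less than $s$ have a nonsingular joint covariance matrix. Every leading form occurs in a model that satisfies both assumptions: take $g(x,b)=Q(b)+\sum_{|\alpha|<s}x_\alpha b^\alpha$, where the coefficients are bounded and centred and have a nonsingular covariance matrix.

\begin{theorem}
Let Assumptions 1 and 2 hold with $q=p$, and let $Q$ be rigid. Then $P_0$ has a neighbourhood $\cN$ in $\cP$ with the following properties.

(a) A distribution $P\in\cN$ belongs to $\cM$ if and only if $\zeta_P$ has a zero. That zero is $\phi(P)$. In particular, the Jacobian has rank deficiency $r$ throughout $\cN\cap\cM$.

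(b) Let $V_P=(\Gamma_P'\Sigma_P^{-1}\Gamma_P)^{-1}$. Uniformly over $\cN\cap\cM$,
\[
\widehat V-V_P\overset{p}{\to}0,\qquad
\sqrt T\,\widehat V^{-1/2}(\widehat\phi-\phi(P))\overset{d}{\to}N(0,I_p),\qquad
\widehat S\overset{d}{\to}\chi^2_\kappa,
\]
where $\kappa=r\binom{r+s-1}{r}-r$.

(c) $V_{P_0}$ is the semiparametric efficiency bound for $\phi(P)$ at $P_0$ in the model $\cM$, and $\widehat\phi$ is regular and efficient.
\end{theorem}

For even $r$, let $\Pi(r,s)$ be the central coefficient of $(1+t+\cdots+t^{s-1})^r$. This is the largest possible value of $|\deg Q|$ (Arnold, 1978; Khovanskii, 1979).

\begin{theorem}
Let $Q:\R^r\to\R^r$ be a leading form of order $s\geq2$.

(a) If $r=1$ and $s=2$, then $Q$ is rigid.

(b) If $r=2$ and $|\deg Q|=s$, then $Q$ is rigid.

(c) If $r$ is even, the leading forms with $|\deg Q|=\Pi(r,s)$ make up a nonempty open set, and all of them outside a proper algebraic subset are rigid.
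\end{theorem}

We write $x_T\asymp y_T$ if $x_T/y_T$ is eventually bounded away from zero and infinity.

\begin{theorem}
Under Assumptions 1 and 2, there are $c,C>0$ such that $cT^{-1/2}\leq\rho_T\leq CT^{-1/(2s)}$ for large $T$. Moreover:

(a) if $q>p$, then $\rho_T\asymp T^{-1/(2s)}$;

(b) if $q=p$ and $r=1$, then $\rho_T\asymp T^{-1/(2s)}$ for odd $s$ and $\rho_T\asymp T^{-1/(2s-2)}$ for even $s$;

(c) if $q=p$, $r\geq2$ and $Q$ is not onto, then $\rho_T\asymp T^{-1/(2s)}$;

(d) if $q=p$, $r=2$ and $|\deg Q|\neq s$, then $\rho_T\geq cT^{-1/4}$ for large $T$;

(e) if $q=p$ and $Q$ is rigid, then $\rho_T\asymp T^{-1/2}$. The same holds if $q=p$, $s=2$, $\deg Q\neq0$ and $Q^{-1}(y)$ is finite for every $y$.
\end{theorem}

\begin{corollary}
Let Assumptions 1 and 2 hold, and suppose that $r\leq2$ or $q>p$. The following are equivalent:

(i) some estimator has error $O_p(T^{-1/2})$ uniformly over $\cM_T$;

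(ii) $\widehat\phi$ is root-$T$ consistent and asymptotically normal uniformly over a neighbourhood of $P_0$ in $\cM$;

(iii) $q=p$, and either $(r,s)=(1,2)$, or $r=2$ and $|\deg Q|=s$.
\end{corollary}

\subsection{Discussion}

The difference between exact identification and overidentification is topological. When $q>p$ there are more equations than unknowns, so a generic perturbation removes any unwanted second solution. Requiring uniqueness then does not improve the rate. When $q=p$, a solution with nonzero index survives every small perturbation, so uniqueness is a binding restriction.

Theorem 1(a) says exactly what this restriction is in the rigid case. It amounts to $\kappa$ overidentifying restrictions, where $\kappa=r^2$ for $s=2$. The model $\cM$ is thus locally overidentified in the sense of Chen and Santos (2018) even though $q=p$, and $\widehat S$ is the corresponding $J$-statistic. Adding a moment condition to such a model can make the optimal rate slower, because uniqueness of the solution of the larger system is a weaker assumption.

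The results also locate the force of Kruiniger's objection to Jacobian-based moment conditions. Under overidentification no method can overcome it while keeping the root-$T$ rate, by Theorem 3(a). Under exact identification with a rigid leading form, the first-order identified neighbours that would cause the failure do not belong to $\cM$.

This is also the limitation of Theorem 1. Its uniformity does not extend to distributions with two nearby solutions. A researcher who allows for them, and identifies the parameter by a rule for choosing between roots, is working in a larger model than $\cM$. This matters for the panel AR(1) model near a unit root, because the quadratic Ahn--Schmidt moment condition has a second root whenever it has a simple one.

\subsection{Examples with exact identification}

Consider first the setting of DH and Kruiniger with $q=p$. There $\phi=(\phi_1',\phi_p)'$ and $\partial m_0/\partial\phi_p=0$ at $\phi_0$. With all derivatives evaluated at $\phi_0$, let
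\[
D=\frac{\partial m_0}{\partial\phi_1'},\qquad G=\frac{\partial^2m_0}{\partial\phi_p^2},\qquad G_{1p}=\frac{\partial^2m_0}{\partial\phi_1'\partial\phi_p},
\]
and suppose that $(D\ G)$ has rank $p$. Take $\lambda\neq0$ with $\lambda'D=0$.

\begin{corollary}
In this setting let Assumptions 1 and 2(i) hold, and let the covariance matrix $\Sigma$ of $(g',\lambda'\partial g/\partial\phi_p)'$ at $\phi_0$ be nonsingular. Then Theorem 1 applies with $\kappa=1$ and
\[
V_{P_0}=(\Gamma'\Sigma^{-1}\Gamma)^{-1},\qquad
\Gamma=\begin{pmatrix}D&0\\ \lambda'G_{1p}&\lambda'G\end{pmatrix}.
\]
The block of $V_{P_0}$ for $\phi_1$ is $(D'V_m^{-1}D)^{-1}$.
\end{corollary}

Thus $\phi_1$ is estimated without asymptotic bias, and as precisely as by optimal GMM based on $g$ with $\phi_p$ known. For $\phi_p$, Theorem 1 of DH shows that GMM based on $g$ has an error of exact order $T^{-1/4}$ with limiting probability $1/2$. Its asymptotic relative efficiency is therefore zero for every positive definite weight matrix.

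Next let $p=q=r=2$, and compare
\[
m_0(\phi)=(\phi_1^2-\phi_2^2,\ 2\phi_1\phi_2)'\qquad\text{and}\qquad m_0(\phi)=(\phi_1^2,\ \phi_2^2)'.
\]
Both have a zero Jacobian and identify the origin at second order. The first has degree $2$ and the second has degree $0$. Under Assumptions 1 and 2, the first model has a finite efficiency bound, whereas the local minimax rate in the second is $T^{-1/4}$. The dimensions, the rank deficiency and the order of identification therefore do not determine the optimal rate.

\subsection{Indirect Inference}

In one of DH's scenarios for Indirect Inference, the auxiliary parameter is only second-order identified, while the binding function identifies the structural parameter $\theta$ globally and at first order. Suppose that the binding function is defined, for every $\theta$, as the unique solution of the auxiliary moment equations. Suppose also that the structural distributions $P_\theta$ lie in $\cM$ and are Hellinger continuous at $\theta_0$.

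If the auxiliary model satisfies the conditions of Theorem 1 at $P_{\theta_0}$, then its Jacobian is singular for all $\theta$ near $\theta_0$, and $\widehat\phi$ is a root-$T$ consistent auxiliary statistic throughout that neighbourhood. If $|\phi(P_\theta)-\phi(P_{\theta_0})|\geq c|\theta-\theta_0|$ for all $\theta$, any minimizer of $|\widehat\phi-\phi(P_\theta)|$ is then root-$T$ consistent for $\theta_0$. In this case the slow rate is a consequence of using GMM as the auxiliary estimator.

\section{Concluding remarks}

In exactly identified models with a singular Jacobian, global identification can determine the optimal rate of convergence and the efficiency bound. Under our assumptions it makes efficient root-$T$ estimation possible in the second-order model with a rank deficiency of one, and in open sets of models of every order and every even rank deficiency. Under overidentification it gives no improvement in the rate.

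Two cases with $q=p$ remain open. One is a full classification for $r\geq3$. There rigidity is not necessary for $\rho_T\asymp T^{-1/2}$: the form $(v^2,w^2)$ on $\C^2=\R^4$ is covered by Theorem 3(e), although $(v^2-w,w^2)$ vanishes only at the origin. The other is a rank deficiency of two or more with different orders of identification in different directions, for which we have only Proposition 1.

\section{Appendix. Proofs}

Below, $c$ and $C$ are positive constants that may change from line to line, $\|\cdot\|_k$ is the $C^k$ norm, and $\varepsilon_P=d_H(P,P_0)$.\medskip

\noindent\textbf{Preliminaries.} For $P,P'\in\cP$ and each $k$,
\begin{equation}
\|m_P-m_{P'}\|_k\leq Cd_H(P,P'),\qquad E_P\|\widehat m-m_P\|_k^2\leq C/T. \label{basic}
\end{equation}
The first bound follows from the Cauchy--Schwarz inequality, which also shows that second moments of the derivatives of $g$ are Lipschitz in $P$. For the second, bound the $C^k$ norm on $\Phi$ by an $L^2$ Sobolev norm of order $k+p$ on the open set of Assumption 1, and integrate the pointwise variances.

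By (\ref{basic}) and compactness, all zeros of $m_P$ in $\Phi$ tend to $\phi_0$ as $P\to P_0$. The implicit function theorem gives
\begin{equation}
\|f_P-f_0\|_k\leq C\varepsilon_P,\qquad |a_P(b)|\leq C(\varepsilon_P+|b|). \label{red}
\end{equation}
Let $A_{P,b}$ be the Taylor polynomial of degree $s-1$ of $v\mapsto f_P(b+v)$. Under Definition 1,
\begin{equation}
f_P(b+v)=A_{P,b}(v)+Q(v)+R(v),\qquad |R(v)|\leq C(\varepsilon_P+|b|+|v|)|v|^s. \label{taylor}
\end{equation}
When we look for zeros of $f_P$ with $P\to P_0$ and $b\to0$, only $v=o(1)$ matters, so that $R(v)=o(1)|v|^s$.

The matrix $\Gamma_{P_0}$ has rank $p$. Otherwise some $v\neq0$ would satisfy $\partial_v\partial^\alpha Q=0$ for all $|\alpha|=s-1$. This gives $\partial_vQ\equiv0$ and hence $Q(v)=0$, a contradiction. Both $\Gamma_P$ and $\Sigma_P$ are continuous at $P_0$ in $\cM$.

Let $P\in\cM$ be near $P_0$, let $u(X)$ be a bounded vector with $E_P[u]=0$, and put $dP_\eta=(1+\eta'u)dP$ for small $\eta$. The corresponding functions $m_\eta$, $f_\eta$ and $\zeta_\eta$ are jointly smooth in $(\eta,\phi)$. Implicit differentiation gives $\nabla_\eta f_\eta(b)=E_P[\gamma_P(X,b)u']$ at $\eta=0$, so
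\begin{equation}
\nabla_\eta\zeta_\eta(\phi(P))\big|_{\eta=0}=E_P[z_Pu']. \label{tilt}
\end{equation}
By Assumption 2(iii), truncating, centring and linearly transforming $z_{P_0}$ gives a bounded centred vector $u^*$ with $E_{P_0}[z_{P_0}u^{*\prime}]=I$. By Assumption 2(i), small tilts of $P_0$ belong to $\cP$. They satisfy $d_H(P_\eta,P_0)\leq C|\eta|$.\medskip

\noindent\textbf{Proof of Proposition 1.} For $P\in\cM$ define
\[
F_0=m_P,\qquad k_j=\mathrm{Rank}\,\nabla F_j(\phi(P)),\qquad F_{j+1}=\Delta_{k_j}F_j,
\]
and stop at the first $d$ with $k_d=p$. Call $(k_0,\ldots,k_d)$ the \emph{type} of $P$. Write $F_P=F_d=\Psi(Jm_P)$ and
\[
\xi_P=\nabla\Psi(Jm_P(\phi(P)))\,\{Jg(X,\phi(P))-Jm_P(\phi(P))\},\qquad \Omega_P=\mathrm{Var}_P[\xi_P].
\]

\emph{Step 1: the recursion stops at $P_0$.} Let $\nu(F)$ be the largest integer $l$ such that $F(\phi(t))=O(t^l)$ along some smooth curve with $\phi(0)=\phi_0$ and $\dot\phi(0)\neq0$. Since $F_j$ contains $m_0$, we have $\nu(F_j)\leq n$. Also $\nu(F_j)\geq2$ whenever $k_j<p$. It therefore suffices to show that $\nu(F_{j+1})=l\geq2$ implies $\nu(F_j)\geq l+1$.

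Choose a $k_j\times k_j$ minor of $\nabla F_j$ that is nonzero at $\phi_0$, with the empty minor equal to one. Write $\phi=(x,y)$, where $x$ corresponds to its columns. Taking a Schur complement, near $\phi_0$ we have $\nabla_yF_j=(\nabla_xF_j)N+E$. Here $N$ is smooth and each entry of $E$ is a smooth multiple of a minor of order $k_j+1$. Along a curve on which $F_{j+1}=O(t^l)$,
\[
\frac{d}{dt}F_j=(\nabla_xF_j)(\dot x+N\dot y)+O(t^l).
\]
The left side is $O(t^{l-1})$ and $\nabla_xF_j$ has full column rank. Hence $\dot x+N\dot y=wt^{l-1}+O(t^l)$ for some vector $w$, and
\[
F_j(\phi(t))=\nabla_xF_j(\phi_0)wt^l/l+O(t^{l+1}).
\]
Replacing $x(t)$ by $x(t)-wt^l/l$ leaves $\dot\phi(0)$ unchanged and makes $F_j=O(t^{l+1})$.

\emph{Step 2: a uniform expansion.} Let $\mathcal U$ consist of the $P\in\cM$ in a sufficiently small neighbourhood of $P_0$ that have the same type and the same rank of $\Omega_P$ as $P_0$. All statements in this step are uniform over $\mathcal U$.

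For $k<k_j$, the function $\Delta_kF_j$ computed at $P_0$ has no zero in $\Phi$: it contains $m_0$, and one of its minors is nonzero at $\phi_0$. By (\ref{basic}), its sample version is bounded away from zero with probability tending to one. For $j<d$, the sample version of $\Delta_{k_j}F_j$ is $O_p(T^{-1/2})=o_p(\tau_T)$ at $\phi(P)$. The correct type is therefore selected with probability tending to one, and then $\|\widehat F-F_P\|_2=O_p(T^{-1/2})$.

Since $\nabla F_{P_0}(\phi_0)$ has rank $p$ and $F_{P_0}$ has no other zero, $|F_P(\phi)|\geq c|\phi-\phi(P)|$ on $\Phi$. Thus $\widetilde\phi-\phi(P)=O_p(T^{-1/2})$, and the fourth moment bounds give $\widehat\Omega-\Omega_P=O_p(T^{-1/2})$. The nonzero eigenvalues of $\Omega_P$ are bounded away from zero, because $\Omega_P$ is close to $\Omega_{P_0}$ and has the same rank. Hence $\widehat W-W_P=o_p(1)$, where $W_P$ is the sum of the Moore--Penrose inverse $\Omega_P^+$ and the projection on the null space of $\Omega_P$.

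The eigenvalues of $W_P$ are bounded away from zero and infinity, so $\widehat\phi-\phi(P)=O_p(T^{-1/2})$. Expanding the first-order condition and using $\widehat F(\phi(P))=T^{-1}\sum_t\xi_P(X_t)+O_p(T^{-1})$ gives
\begin{equation}
\sqrt T(\widehat\phi-\phi(P))=-(K_P'W_PK_P)^{-1}K_P'W_P\,T^{-1/2}\sum_{t=1}^T\xi_P(X_t)+o_p(1), \label{lin}
\end{equation}
where $K_P=\nabla F_P(\phi(P))$. Likewise, $\widehat V$ consistently estimates the variance of the leading term. Taking $P=P_0$ proves (a).

\emph{Step 3: parts (b) and (c).} Uniformly over $\cM_T$, the sample moments used in Step 2 are within $O_p(T^{-1/2})$ of their values under $P_0$. The same argument, centred at $P_0$, gives $\widehat\phi-\phi_0=O_p(T^{-1/2})$. This proves (b).

For (c), choose $P\in\cM_T$ with $|\phi(P)-\phi_0|\geq2\rho_T/3$. The Hellinger affinity of $P^T$ and $P_0^T$ is at least $(1-1/(2T))^T\geq1/2$, so $\int\min(dP^T,dP_0^T)\geq1/8$. No estimate can be at distance less than $\rho_T/3$ from both parameter values. The two error probabilities therefore sum to at least $1/8$.\qed

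\noindent\textbf{Proof of Theorem 1.}

(a) If $\zeta_P(a,b)=0$, then $a=a_P(b)$ and $A_{P,b}=0$. For $P$ near $P_0$, (\ref{taylor}) and $|Q(v)|\geq c|v|^s$ show that $b$ is the only zero of $f_P$. Hence $P\in\cM$.

Suppose that the converse fails in every neighbourhood. Then there are $P_n\in\cM$ with $P_n\to P_0$ such that $A_n=A_{P_n,b_n}\neq0$, where $b_n=b_{P_n}$. We have $b_n\to0$, $A_n\to0$ and $A_n(0)=0$. Let $A_{n,j}$ be the homogeneous part of $A_n$ of degree $j$, and put
\[
\delta_n=\max_{1\leq j<s}\|A_{n,j}\|^{1/(s-j)}.
\]
Then $0<\delta_n\to0$. By (\ref{taylor}), uniformly on compact sets,
\[
\delta_n^{-s}f_{P_n}(b_n+\delta_nw)=\sum_{j=1}^{s-1}\delta_n^{j-s}A_{n,j}(w)+Q(w)+o(1).
\]
The largest of the norms $\delta_n^{j-s}\|A_{n,j}\|$ equals one. Along a subsequence, the right side therefore converges to $Q+A$ with $A\neq0$ and $A(0)=0$. Take $O$ from Definition 2. For large $n$ the left side has nonzero degree on $O$, so it has a zero $w\neq0$. This contradicts $P_n\in\cM$.

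(b) Fix $P\in\cM$ near $P_0$ and a family of tilts $P_\eta$ of $P$. Let $\langle F\rangle$ be the ideal generated by the components of $F$ in the ring of germs of smooth functions of $(\eta,\phi)$ at $(0,\phi(P))$. Jacobians in $\Delta_k$ are taken with respect to $\phi$ only.

If $\widetilde F=UF$ for a smooth matrix $U$, then $\nabla\widetilde F=U\nabla F$ modulo $\langle F\rangle$. By the Cauchy--Binet formula, $\langle\Delta_kF\rangle$ therefore depends only on $\langle F\rangle$. So does the rank of $\nabla F$ at the base point, when $F$ vanishes there. By the chain rule, neither is affected by a smooth, possibly $\eta$-dependent, change of the coordinates $\phi$.

Use the coordinates $(x,b)$ with $x=m_\eta^1(a,b)$. Then $\langle m_\eta\rangle=\langle x,f_\eta(b)\rangle$. For any function $h(\eta,b)$, the minors of order $p-r+1$ of the Jacobian of $(x,h)$ generate the same ideal as the entries of $\nabla_bh$. By induction,
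\begin{equation}
\langle(\Delta_{p-r})^jm_\eta\rangle=\langle x,\ \partial^\alpha f_\eta:|\alpha|\leq j\rangle. \label{ideal}
\end{equation}
By (a), the generators on the right vanish at the base point for $j\leq s-1$. Their Jacobian there has rank $p-r$ for $j<s-1$ and rank $p$ for $j=s-1$. So every $P\in\cM$ near $P_0$ has type $(p-r,\ldots,p-r,p)$, with $d=s-1$.

For $j=s-1$, (\ref{ideal}) says that $\Psi(Jm_\eta)$ and $\zeta_\eta$ are smooth matrix multiples of each other. Differentiating at their common zero and using (\ref{tilt}), we obtain constant matrices $U$ and $\widetilde U$ with
\[
K_P=U\Gamma_P,\qquad E_P[(\xi_P-Uz_P)u']=0,\qquad E_P[(z_P-\widetilde U\xi_P)u']=0.
\]
Both $\xi_P$ and $z_P$ are centred. Since bounded functions are dense in $L^2(P)$, we can choose $u$ at the outset so that any linear combination of their components that is orthogonal to $u$ is zero almost surely. Then $\xi_P=Uz_P$ and $z_P=\widetilde UUz_P$. As $\Sigma_P$ is nonsingular, $U$ has full column rank.

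It follows that $\Omega_P=U\Sigma_PU'$ has constant rank $\dim z_P=p+\kappa$, and that $U'W_PU=\Sigma_P^{-1}$. The set $\mathcal U$ of Step 2 above thus contains a neighbourhood of $P_0$ in $\cM$, on which (\ref{lin}) becomes
\[
\sqrt T(\widehat\phi-\phi(P))=T^{-1/2}\sum_t\psi_P(X_t)+o_p(1),\qquad \psi_P=-V_P\Gamma_P'\Sigma_P^{-1}z_P.
\]
With $Z_T=T^{-1/2}\sum_tz_P(X_t)$, the same expansion gives
\[
\widehat S=Z_T'(\Sigma_P^{-1}-\Sigma_P^{-1}\Gamma_PV_P\Gamma_P'\Sigma_P^{-1})Z_T+o_p(1).
\]
The fourth moments of $z_P$ are uniformly bounded, so Lyapunov's central limit theorem proves (b).

(c) Drop the subscript $P_0$. Let $u_0$ be a bounded centred scalar function with $E[zu_0]=-\Gamma v$ for some $v\in\R^p$, and put
\[
dP_{t,\eta}=(1+tu_0+\eta'u^*)dP_0.
\]
By (\ref{tilt}), the map $(t,\eta)\mapsto\zeta_{P_{t,\eta}}(\phi_0+tv)$ has derivative zero in $t$ and derivative $I$ in $\eta$ at the origin. Hence it vanishes along a smooth curve $\eta(t)=O(t^2)$. By (a), the path $P_{t,\eta(t)}$ lies in $\cM$. Its score is $u_0$ and its parameter is $\phi_0+tv$, where $v=E[\psi u_0]$.

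These scores form a linear space. Its closure is
\[
\{u\in L^2(P_0):E[u]=0,\ E[zu]\in\mathrm{Range}(\Gamma)\},
\]
because bounded functions are dense in every closed subspace of finite codimension. The components of $\psi$ belong to this closure, since $E[z\psi']=-\Gamma V$. By the convolution theorem (van der Vaart, 1998, Theorem 25.20), the limit law of every regular estimator is the convolution of $N(0,V)$ with some distribution. By (b) and the continuity of $V_P$, the estimator $\widehat\phi$ is regular along every path in $\cM$ and has limit law $N(0,V)$.\qed

\noindent\textbf{Proof of Theorem 2.}

(a) The function $\beta v^2+\alpha v$ with $\alpha,\beta\neq0$ has the simple zero $-\alpha/\beta\neq0$.

In (b) and (c) we show that the origin is an isolated zero of $Q+A$ whose index is smaller than $|\deg Q|$ in absolute value. The degree of $Q+A$ on a large ball is $\deg Q$. A large ball with a small closed ball removed then serves as $O$.

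(b) Identify the domain and the target with $\C$. As a binary form in $v$ and $\bar v$, $Q$ factors as
\begin{equation}
Q(v)=\prod_{j=1}^s(\alpha_jv+\beta_j\bar v),\qquad |\alpha_j|\neq|\beta_j|. \label{fac}
\end{equation}
The $j$th factor has degree $\mathrm{sign}(|\alpha_j|-|\beta_j|)$, and $\deg Q$ is the sum of these signs. If $|\deg Q|=s$, all the signs agree, so $Q$ and $\bar Q$ have no common factor. The two real components of $Q+A$ are then coprime and have finitely many common zeros.

One component of $Q+A$ vanishes at the origin to some order $j<s$. Evaluate it at $te^{i\theta}$ and divide by $t^j$. As $t\to0$, the result converges to a nonzero Laurent polynomial in $e^{i\theta}$ with exponents between $-j$ and $j$. By Hurwitz's theorem, the component has at most $2j$ zeros on a small circle. A loop with winding number $n$ meets each line through the origin at least $2|n|$ times. The index is thus at most $j<s$ in absolute value.

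(c) Write $\Pi=\Pi(r,s)$ and $S=\C[x_1,\ldots,x_r]$. We use two published results.

\emph{Eisenbud and Levine (1977).} Let $F:\R^r\to\R^r$ be polynomial with $F(0)=0$, and let its local algebra $\mathcal B=\R[[x]]/(F)$ be finite-dimensional. Then the index of $F$ at zero is the signature of a nondegenerate bilinear form $(y,y')\mapsto\Lambda(yy')$ on $\mathcal B$, where $\Lambda$ is a linear functional.

\emph{Stanley (1980).} Let $\ell$ be a linear form whose coefficients are all nonzero. Then multiplication by $\ell$ on $S/(x_1^s,\ldots,x_r^s)$ has maximal rank in each degree. Consequently $\dim S/(x_1^s,\ldots,x_r^s,\ell)=\Pi$.

\emph{Step 1: the index is at most $\dim\mathcal B/\ell\mathcal B$ in absolute value, for every real linear form $\ell$.} Multiplication by $\ell$ is a nilpotent operator $N$ on $\mathcal B$ that is self-adjoint for the bilinear form. The subspace $\sum_{k\geq1}(\ker N^k\cap\mathrm{im}\,N^k)$ is isotropic, since $\ker N^k$ is orthogonal to $\mathrm{im}\,N^l$ for $l\geq k$. A Jordan block of size $n$ contributes $\lfloor n/2\rfloor$ to its dimension. The absolute value of the signature is therefore at most the number of blocks, which is $\dim\mathcal B/\ell\mathcal B$.

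\emph{Step 2: reduction to one form.} Allow $Q$, $A$ and $\ell$ to have complex coefficients, and let
\[
\mu(Q,A,\ell)=\dim S/\big((Q+A,\ell)+(x_1,\ldots,x_r)^\Pi\big).
\]
The dimensions of the quotients of a local algebra by successive powers of its maximal ideal increase strictly until they stabilize. So $\mu<\Pi$ implies that the local algebra of $(Q+A,\ell)$ at the origin has dimension less than $\Pi$.

The condition $\mu\geq\Pi$ is an upper bound on the rank of a matrix whose entries are linear in the coefficients, so it is Zariski closed. It is invariant under $A_j\mapsto t^{s-j}A_j$, $t\neq0$, where the $A_j$ are the homogeneous parts of $A$. Since weighted projective spaces are complete,
\[
\mathcal Z=\{Q:\text{some }A\neq0\text{ has }\mu(Q,A,\ell)\geq\Pi\text{ for all }\ell\}
\]
is an algebraic set. So is the set $\mathcal Z'$ of forms with a nonzero complex zero.

Let $Q$ be real and outside $\mathcal Z\cup\mathcal Z'$, and let $A\neq0$ be real. Then $Q+A$ has finitely many complex zeros. Also $\mu<\Pi$ on a nonempty Zariski open set of linear forms, which contains a real one. By Step 1, the index of $Q+A$ at zero is less than $\Pi$ in absolute value. Hence $Q$ is rigid if $|\deg Q|=\Pi$. To see that $\mathcal Z\cup\mathcal Z'$ is a proper subset, it remains to show that $Q^*=(x_1^s,\ldots,x_r^s)\notin\mathcal Z$.

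\emph{Step 3: $Q^*\notin\mathcal Z$.} Let $\mathcal L$ be the set of $H=(H^1,\ldots,H^r)\in S^r$ with the following property. For every $\ell$ with all coefficients nonzero, and all homogeneous $\sigma_1,\ldots,\sigma_r$ of a common degree,
\[
\sum_i\sigma_ix_i^s\in(\ell)\quad\Longrightarrow\quad\sum_i\sigma_iH^i\in(Q^*,\ell).
\]

Suppose that $A\neq0$ has $\mu(Q^*,A,\ell)\geq\Pi$ for all $\ell$, and take $\ell$ with all coefficients nonzero. The ideal of highest-degree parts of elements of $(Q^*+A,\ell)$ contains $(Q^*,\ell)$ and has codimension $\dim S/(Q^*+A,\ell)\geq\Pi$. By Stanley's theorem it equals $(Q^*,\ell)$. If $\sum_i\sigma_ix_i^s\in(\ell)$, then $\sum_i\sigma_iA^i\in(Q^*+A,\ell)$. It follows that the highest-degree nonzero homogeneous part of $A$ belongs to $\mathcal L$.

The set $\mathcal L$ is an $S$-module. It is invariant under simultaneous permutations of variables and components. It is also invariant under the action
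\[
H^i(x)\mapsto t_i^{-s}H^i(t_1x_1,\ldots,t_rx_r),\qquad t\in(\C\setminus\{0\})^r,
\]
since rescaling the variables permutes the admissible $\ell$. Let $e_i$ be the unit vectors. The monomial vectors $x^\alpha e_i$ with $|\alpha|<s$ have the pairwise distinct weights $\alpha-se_i$ under this action, so $\mathcal L$ contains one of them. After permuting and multiplying by a monomial, we may assume that $x^\alpha e_1\in\mathcal L$ with $|\alpha|=s-1$.

Now take $\ell=x_1-x_2+x_3-\cdots-x_r$ and work in
\[
\mathcal R=S/(\ell,x_2^s,\ldots,x_r^s)\cong\C[x_2,\ldots,x_r]/(x_2^s,\ldots,x_r^s).
\]
For $2\leq i<r$ let $\omega_i=(x_i^s-x_{i+1}^s)/(x_i-x_{i+1})$. In $\mathcal R$ we have $\omega_ix_i=\omega_ix_{i+1}$ and $\omega_ix_i^{s-1}=x_i^{s-1}x_{i+1}^{s-1}$. Put
\[
\sigma=\omega_3\omega_5\cdots\omega_{r-1},\qquad \sigma'=\omega_2\omega_4\cdots\omega_{r-2},
\]
with empty products equal to one. The relation $\ell=0$ gives $\sigma x_1=\sigma x_2$ and $\sigma'x_1=\sigma'x_r$. Hence $\sigma x_1^s=\sigma'x_1^s=0$ in $\mathcal R$.

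The first of these equalities means that $\sigma$ can serve as $\sigma_1$ in the definition of $\mathcal L$. Thus $\sigma x^\alpha\in x_1^s\mathcal R$, and the second equality gives $\sigma\sigma'x^\alpha=0$. On the other hand, $\sigma\sigma'x_i=\sigma\sigma'x_2$ for every $i$, so
\[
\sigma\sigma'x^\alpha=\omega_2\omega_3\cdots\omega_{r-1}\,x_2^{s-1}=(x_2x_3\cdots x_r)^{s-1}\neq0.
\]
This contradiction shows that $Q^*\notin\mathcal Z$.

\emph{Step 4: the degree $\pm\Pi$ occurs.} The degree is locally constant on the open set of leading forms, so one example suffices. We recall Khovanskii's construction. Let $n_0=r(s-1)/2$ and
\[
Q^i=\prod_{k=0}^{s-1}(x_i-kx_r)\quad(i<r),\qquad
Q^r=\prod_{k=0}^{s-1}\Big(\sum_{i<r}x_i-(n_0-k+\tfrac12)x_r\Big).
\]
The first $r-1$ components vanish together exactly on the lines through $(\mathbf k,1)$, $\mathbf k\in\{0,\ldots,s-1\}^{r-1}$, and $Q^r(\mathbf k,1)\neq0$. The function $\det\nabla Q$ is even. Counting the preimages of $\pm e_r$ therefore gives $\deg Q=\sum_{\mathbf k}\mathrm{sign}\det\nabla Q(\mathbf k,1)$.

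By Euler's identity, $\det\nabla Q=sQ^r\prod_{i<r}\partial_iQ^i$ at these points. Hence
\[
|\deg Q|=\Big|\sum_n(-1)^n\epsilon_nh_n\Big|,
\]
where $h_n$ is the number of $\mathbf k$ with coordinate sum $n$ and $\epsilon_n$ is the sign of $Q^r(\mathbf k,1)$ for those $\mathbf k$. We have $\epsilon_n=1$ for $n>n_0$ and $\epsilon_n=(-1)^s$ for $n\leq n_0-s$. These two groups of terms cancel under the symmetry $h_n=h_{(r-1)(s-1)-n}$. The remaining terms have a common sign, and $\sum_{n=n_0-s+1}^{n_0}h_n=\Pi$.\qed

\noindent\textbf{Proof of Theorem 3.}

\emph{Upper bounds.} Let $P\in\cM$ be near $P_0$. By (\ref{red}) it suffices to bound $|b_P|$. In all cases $c|b_P|^s\leq|f_0(b_P)|\leq C\varepsilon_P$, which gives $\rho_T\leq CT^{-1/(2s)}$.

If $q=p$, $r=1$ and $s$ is even, $f_P$ has the same sign at both ends of a small fixed interval around zero. Its only zero is therefore an extremum. Hence $c|b_P|^{s-1}\leq|f_0'(b_P)|\leq C\varepsilon_P$, which is the upper bound in (b).

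If $Q$ is rigid, Theorem 1(a) and the full rank of $\Gamma_{P_0}$ give $c|\phi(P)-\phi_0|\leq|\zeta_{P_0}(\phi(P))|\leq C\varepsilon_P$.

For the second case in (e), suppose that $P_n\to P_0$ in $\cM$ with $\varepsilon_{P_n}/\delta_n\to0$, where $\delta_n=|b_{P_n}|>0$. Along a subsequence, $b_{P_n}/\delta_n\to w_0\neq0$. Since $f_{P_n}(b_{P_n})=0$ and $\|f_{P_n}-f_0\|_1\leq C\varepsilon_{P_n}$,
\[
\delta_n^{-2}f_{P_n}(\delta_nw)\to Q(w)-Q(w_0)
\]
uniformly on compact sets. The limit has finitely many zeros, and their indices sum to $\deg Q\neq0$. So some zero $w\neq0$ has nonzero index. As $Q$ is even, $-w$ is also a zero with nonzero index. Thus $f_{P_n}$ eventually has two zeros, a contradiction.

\emph{A first construction.} To prove $\rho_T\geq cT^{-1/(2n)}$, it suffices to find, for every small $\delta>0$, some $P\in\cM$ with $\varepsilon_P\leq C\delta^n$ and $|b_P|\geq c\delta$.

Apply the inverse function theorem, with $b$ as a parameter, to the tilts of $P_0$ by $u^*$. By (\ref{tilt}), for every small $b$ and every polynomial map $A$ of degree less than $s$ with small coefficients, there is $P\in\cP$ with
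\begin{equation}
A_{P,b}=A,\qquad \varepsilon_P\leq C\|A-A_{P_0,b}\|. \label{jet}
\end{equation}
The part of $A_{P_0,b}$ of degree $j$ is $O(|b|^{s-j})$. Taking $|b|=\delta$ and $A=0$, we see from (\ref{taylor}) that $P\in\cM$, $b_P=b$ and $\varepsilon_P\leq C\delta$. This proves $\rho_T\geq cT^{-1/2}$ and completes (e).

\emph{Part (b).} Normalize $Q(v)=v^s$. Let $k=1$ if $s$ is odd and $k=2$ if $s$ is even. In (\ref{jet}) take $b=\delta$, and let $A$ be $A_{P_0,\delta}$ with its terms of degree less than $k$ deleted. Then $\varepsilon_P\leq C\delta^{s-k+1}$. By (\ref{taylor}),
\[
f_P(\delta+v)=\delta^s\pi(v/\delta)+o(1)(\delta^{s-k}|v|^k+|v|^s),
\]
where $\pi(w)=(1+w)^s-1$ for odd $s$ and $\pi(w)=(1+w)^s-1-sw$ for even $s$. By monotonicity in the first case and strict convexity in the second, $\pi$ vanishes only at zero, where it has order $k$. Thus $|\pi(w)|\geq c(|w|^k+|w|^s)$, and $\delta$ is the only zero of $f_P$. This proves (b).

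\emph{A second construction.} Restrict $\eta$ to the coordinates that correspond to $f_\eta(0)$ and $\nabla f_\eta(0)$. Reparametrize these tilts smoothly by $y=-f_\eta(0)$ and $B=\nabla f_\eta(0)$. Their distance from $P_0$ is at most $C(|y|+\|B\|)$, and
\[
f_{y,B}(b)=f_0(b)-y+Bb+O\big(|b|^2(|y|+\|B\|)\big).
\]
By the implicit function theorem, near the origin $f_{y,B}(b)=0$ if and only if $y=Y(b,B)$, where $Y$ is smooth. It satisfies $\nabla_bY(0,B)=B$ and
\begin{equation}
|Y(b,B)-f_0(b)|\leq C|b|\,(\|B\|+|f_0(b)|). \label{Y}
\end{equation}

Let $L_{b,\tilde b}$ be the derivative of $Y(b,B)-Y(\tilde b,B)$ with respect to $B$. Since $\nabla_bY(0,B)=B$, for $b$ and $\tilde b$ in a small fixed closed ball and small $B$ we have
\[
|L_{b,\tilde b}(E)-E(b-\tilde b)|\leq\tfrac12\|E\|\,|b-\tilde b|,
\]
where $\|E\|$ is the operator norm. For $w\neq0$ and $b\neq\tilde b$, the choice $E=w(b-\tilde b)'$ gives $w'L_{b,\tilde b}(E)>0$. Hence $L_{b,\tilde b}$ is onto whenever $b\neq\tilde b$.

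\emph{Part (a).} Fix $\tilde b$ with $|\tilde b|=\delta$. On $b\neq\tilde b$, the map $(b,B)\mapsto Y(b,B)-Y(\tilde b,B)$ is a submersion into $\R^{q-p+r}$. Its zero set is a manifold of dimension $\dim B-(q-p)<\dim B$, so its projection on the $B$-coordinates has measure zero. Choose $B$ outside this projection with $\|B\|\leq\delta^s$, and let $y=Y(\tilde b,B)$. Then $\tilde b$ is the only zero of $f_{y,B}$, and $|y|\leq C\delta^s$ by (\ref{Y}). This proves (a).

\emph{Part (c).} The image of $Q$ is a closed cone different from $\{0\}$ and from $\R^r$. As $\R^r\setminus\{0\}$ is connected, the cone has a nonzero boundary point. Near that point choose $y_0$ with
\[
0<\mathrm{dist}(y_0,Q(\R^r))<|y_0|.
\]
For $\|B\|<\delta^s$, minimize $|Y(b,B)-\delta^sy_0|^2$ over $b$ in the fixed ball. Comparison with $b=0$ and (\ref{Y}) show that all minimizers have $|b|\leq C\delta$. Moreover $\delta^{-s}Y(\delta w,B)\to Q(w)$, uniformly in such $B$ and in $w$ on compact sets. For small $\delta$, the minimum is therefore positive and all minimizers have $|b|\geq c\delta$.

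The minimum is Lipschitz in $B$, so by Rademacher's theorem we can choose $B$ at which it is differentiable. Let $b$ be a minimizer, $y=Y(b,B)$ and $w=y-\delta^sy_0\neq0$. If $Y(\tilde b,B)=y$, then $\tilde b$ is also a minimizer. As functions of $B$, the objectives at $b$ and at $\tilde b$ both touch the minimum from above, so they have the same derivative. That is, $w'L_{b,\tilde b}=0$, which forces $\tilde b=b$. Thus $b$ is the only zero of $f_{y,B}$, and $|y|+\|B\|\leq C\delta^s$. This proves (c).

\emph{Part (d).} Two factors in (\ref{fac}) have opposite degrees. Their product $L$ is a quadratic map of topological degree zero. It sends the unit circle to an ellipse, possibly degenerate, that neither meets nor encloses the origin. Hence there is $\beta\in\C$ with $\mathrm{Re}(\bar\beta L(v))\geq c|v|^2$. If $s=2$, then $Q=L$ is not onto and (c) applies.

If $s\geq3$, let $A^*=\beta Q/L$, which is homogeneous of degree $s-2\geq1$. Then
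\[
|Q(v)+\delta^2A^*(v)|=|Q(v)/L(v)|\,|L(v)+\delta^2\beta|\geq c|v|^{s-2}(|v|^2+\delta^2).
\]
In (\ref{jet}) take $|b|=\vartheta\delta$ for a small constant $\vartheta>0$, and let $A$ be $\delta^2A^*$ plus the part of $A_{P_0,b}$ of degree $s-1$. Then $\varepsilon_P\leq C\delta^2$, and (\ref{taylor}) gives
\[
|f_P(b+v)-Q(v)-\delta^2A^*(v)|\leq C\vartheta\delta|v|^{s-1}+o(1)|v|^s.
\]
Since $\delta|v|\leq|v|^2+\delta^2$, the point $b$ is the only zero of $f_P$ when $\vartheta$ and $\delta$ are small. This proves (d).\qed

\noindent\textbf{Proof of Corollary 1.} Theorems 1 and 2 show that (iii) implies (ii), and (ii) clearly implies (i). If (iii) fails, Theorem 3(a), (b) or (d) gives $\sqrt T\rho_T\to\infty$. Then (i) fails by Proposition 1(c).\qed

\noindent\textbf{Proof of Corollary 2.} Take $g^2=\lambda'g$ and $g^1=(D'D)^{-1}D'g$. Then $Q(b)=\lambda'Gb^2/2$ with $\lambda'G\neq0$, which is rigid by Theorem 2(a). At $\phi_0$,
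\[
z_{P_0}=(g^1,\ g^2,\ \lambda'\partial g/\partial\phi_p-\lambda'G_{1p}g^1).
\]
This is an invertible linear transformation of $(g',\lambda'\partial g/\partial\phi_p)'$, and the same transformation takes $\Gamma$ to $\Gamma_{P_0}$. The formula for $V_{P_0}$ follows. Finally, as $v_p$ varies, the last coordinate of $\Gamma v$ takes every real value while the others stay fixed. Hence $\min_{v_p}v'\Gamma'\Sigma^{-1}\Gamma v=v_1'D'V_m^{-1}Dv_1$, which gives the block for $\phi_1$.\qed

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Andrews, D.W.K. (1999). Consistent moment selection procedures for generalized method of moments estimation. \emph{Econometrica} 67, 543--564.

Arnold, V.I. (1978). Index of a singular point of a vector field, the Petrovskii--Oleinik inequality, and mixed Hodge structures. \emph{Functional Analysis and Its Applications} 12, 1--12.

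Boardman, J.M. (1967). Singularities of differentiable maps. \emph{Publications Math\'ematiques de l'IH\'ES} 33, 21--57.

Chamberlain, G. (1987). Asymptotic efficiency in estimation with conditional moment restrictions. \emph{Journal of Econometrics} 34, 305--334.

Chen, X. and A. Santos (2018). Overidentification in regular models. \emph{Econometrica} 86, 1771--1817.

Dierker, E. (1972). Two remarks on the number of equilibria of an economy. \emph{Econometrica} 40, 951--953.

Donoho, D.L. and R.C. Liu (1991). Geometrizing rates of convergence, II. \emph{Annals of Statistics} 19, 633--667.

Dovonon, P. and Y.F. Atchad\'e (2020). Efficiency bounds for semiparametric models with singular score functions. \emph{Econometric Reviews} 39, 612--648.

Dovonon, P. and A.R. Hall (2018). The asymptotic properties of GMM and indirect inference under second-order identification. \emph{Journal of Econometrics} 205, 76--111.

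Dovonon, P. and E. Renault (2013). Testing for common conditionally heteroskedastic factors. \emph{Econometrica} 81, 2561--2586.

Eisenbud, D. and H.I. Levine (1977). An algebraic formula for the degree of a $C^\infty$ map germ. \emph{Annals of Mathematics} 106, 19--44.

Hauenstein, J.D. and C.W. Wampler (2013). Isosingular sets and deflation. \emph{Foundations of Computational Mathematics} 13, 371--403.

Heinrich, P. and J. Kahn (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. \emph{Annals of Statistics} 46, 2844--2870.

Khovanskii, A.G. (1979). Index of a polynomial vector field. \emph{Functional Analysis and Its Applications} 13, 38--45.

Kruiniger, H. (2023). Large sample properties of GMM estimators under second-order identification. arXiv:2307.13475, version of 3 August 2026.

Lee, J.H. and Z. Liao (2018). On standard inference for GMM with local identification failure of known forms. \emph{Econometric Theory} 34, 790--814.

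Leykin, A., J. Verschelde and A. Zhao (2006). Newton's method with deflation for isolated singularities of polynomial systems. \emph{Theoretical Computer Science} 359, 111--122.

Rotnitzky, A., D.R. Cox, M. Bottai and J. Robins (2000). Likelihood-based inference with singular information matrix. \emph{Bernoulli} 6, 243--284.

Sargan, J.D. (1983). Identification and lack of identification. \emph{Econometrica} 51, 1605--1633.

Sentana, E. (2019). Finite underidentification. Working paper, CEMFI, revised July 2019.

Stanley, R.P. (1980). Weyl groups, the hard Lefschetz theorem, and the Sperner property. \emph{SIAM Journal on Algebraic and Discrete Methods} 1, 168--184.

van der Vaart, A.W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

\endgroup

\end{document}
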